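# Pricing in Queueing Networks Without Demand Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study revenue optimization in networks of unobservable queues in steady state. Customers choose whether to join and which route to take. Prices may depend on a customer's class and route, but not on the arrival rates. For any finite set of customer types with bounded, continuously distributed valuations, and any family of congestion functions that rise continuously from zero to infinity, we determine the exact fraction of the full-information revenue that can be guaranteed in every network. One price per type approaches this fraction, so in the worst case it does not help to know the network. For concave demand curves, convex congestion and a common delay sensitivity, charging each class three quarters of its highest valuation always earns at least 75% of the optimal revenue. If delay sensitivities differ by a factor $\kappa$, explicit prices guarantee $(1+2\sqrt\kappa)/(1+\sqrt\kappa)^2$. Both constants are optimal for $M/M/1$ networks. We also show that the single-queue guarantees of Haviv and Randhawa (2014) for uniform valuations and unbounded demand, including their 99% bound, hold in every $M/M/1$ network with a common delay sensitivity whose stations all meet their parameter condition.

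*Keywords:* static pricing; queueing networks; revenue optimization; robust optimization; selfish routing

## 1. Introduction

A trip on a tolled road system, a job in a data center and a visit to a clinic each pass through several congested resources. These resources are shared with other customers, so a surge in one kind of demand changes the best price for many others. An operator who tracked all the demands would have to revise his whole price list continually. How much does he give up by posting one list and leaving it alone?

Haviv and Randhawa (2014) answered this question for a single $M/M/1$ queue with one customer class. They let an adversary choose the arrival rate after the price is set. For uniform valuations, a well-chosen price keeps at least 75% of the optimal revenue, and more than 99% if customers are sufficiently delay sensitive. Their proof shows that performance is quasi-concave in the arrival rate, so that only the two extreme rates matter. They conclude by asking what happens with general congestion functions and networks of resources.

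In a network the adversary chooses a whole vector of arrival rates, and he has new ways to do harm. Cheap traffic can displace valuable traffic, one long route can displace many short ones, and customers can choose routes that the operator would never select. It is not clear that any guarantee survives as the network grows.

This paper solves the network problem for bounded valuations and unrestricted arrival rates. Customers belong to observable classes, such as origin–destination pairs. Each class has a known valuation distribution, a known delay sensitivity and a set of routes. The benchmark knows all arrival rates and prices every route of every class separately. Our contributions are the following.

1. **The exact guarantee.** For finitely many customer types and any family of congestion functions, the best guarantee over all networks is the value of an optimization problem in which no network appears (Theorem 1). It is approached by one price per type. A manager who tailors route prices to the network can do no better in the worst case.

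2. **An explicit optimal rule.** With concave demand curves, convex congestion and a common delay sensitivity, charging three quarters of the highest valuation guarantees 75%. The rule uses no information about topology, capacities, delay sensitivity or the shape of demand. We also find the optimal constant, and prices that attain it, when delay sensitivities differ (Theorem 2).

3. **When the network matters.** Suppose the delay sensitivity is common. For uniform, triangular and truncated exponential valuations, scaled arbitrarily across classes, the single queue is the worst $M/M/1$ network (Theorem 3). This is false for general distributions. Relative to a single queue with delay-insensitive customers, networks with convex congestion can reduce the guarantee by a factor approaching four, and never by more (Theorem 4).

The explicit rules extend to routes with fixed travel costs. With concave demand, convex congestion and a common delay sensitivity, one price list also obtains 61.8% of the optimal social welfare and of the optimal revenue at once (Theorem 5).

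## 2. Connections to Literature

The closest work is Haviv and Randhawa (2014), whose customer model and maximin criterion we adopt. To our knowledge, no network-independent revenue guarantee was known under this criterion.

A growing literature compares static with state-dependent prices. Besbes et al. (2022) treat reusable resources, Bergquist and Elmachtoub (2023) treat queues, and Elmachtoub and Shi (2026) obtain tight bounds for vehicle sharing networks. Jalota et al. (2026) show that a static toll earns at least half of the dynamic optimum in a bottleneck model. In all these papers the static price is computed from the demand or its distribution. Cohen et al. (2021) price a single uncongested product using only its cost and the highest valuation. Our three-quarters rule is in that spirit.

In traffic networks with inelastic demand, Colini-Baldeschi et al. (2018) show that tolls that are socially optimal at every demand level exist in general only for shifted monomial costs. This leaves open what can be guaranteed for queueing delays. For elastic demand, Chau and Sim (2003) bound the inefficiency of untolled equilibria, and Yang et al. (2010) bound that of a given toll scheme. These papers do not design prices against unknown demand.

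Our methods draw on work on the price of anarchy. Roughgarden (2003) proved that it is independent of network topology. Our station inequality is a parametrized form of the one in Correa et al. (2004), and such forms appear in Harks (2011) and in the smoothness framework of Roughgarden (2015). Turning the failure of such inequalities into a bad instance is also an idea from that literature.

Here a bad instance for each price is not enough, because the manager sees the network before he sets prices. We use Ramsey's theorem to build one network that defeats every price list. Christodoulou and Sgouritsa (2019) used Ramsey theory for a similar purpose in cost-sharing design, with a different construction.

## 3. Framework

### 3.1. Model

A *congestion function* is a continuous, nondecreasing map $W:[0,\infty)\to[0,\infty]$ with $W(0)=0$ and $W(x)\to\infty$ as $x\to\infty$. An $M/M/1$ station has $W(x)=x/(\mu(\mu-x))$ for $x<\mu$, and $W(x)=\infty$ otherwise.

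A *type* is a pair $(F,h)$. Here $h>0$ is the delay sensitivity, and $F$ is a continuous valuation distribution with $F(0)=0$. We write $\bar F=1-F$ and assume that the highest valuation $v=\min\{w:\bar F(w)=0\}$ is finite. Let $\bar F^{-1}(q)$ be the largest $w\in[0,v]$ with $\bar F(w)=q$.

A *network* has finitely many stations $e$, with congestion functions $W_e$, and finitely many classes $k$. Class $k$ has a type $(F_k,h_k)$ and its own finite, nonempty set of routes $\mathcal R_k$. Route $r$ makes an expected number $a_{re}\ge0$ of visits to station $e$. A vector $f$ of route flows determines the joining rates, loads and waits
$$\gamma_k(f)=\sum_{r\in\mathcal R_k}f_r,\qquad x_e(f)=\sum_r a_{re}f_r,\qquad \tau_r(f)=\sum_e a_{re}W_e(x_e(f)).$$
These are the exact mean waits in open networks of exponential first-come, first-served stations (Kelly 1979).

Let $\lambda_k\ge0$ be the potential arrival rate of class $k$. A flow $f\ge 0$ is *feasible* if $\gamma_k(f)\le\lambda_k$ for all $k$ and all waits are finite. Given route prices $p_r\ge0$, the full price of class $k$ is
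$$u_k=\min_{r\in\mathcal R_k}\{p_r+h_k\tau_r(f)\}.$$
A feasible flow is an *equilibrium* if only routes attaining these minima are used and $\gamma_k(f)=\lambda_k\bar F_k(u_k)$ for all $k$. Equilibria exist (Appendix A.1).

Let $R(\lambda,p)=\sum_rp_rf_r$ be the equilibrium revenue. Our results hold whichever equilibrium is selected. The benchmark $R^*(\lambda)$ is the supremum of revenue over all price lists and their equilibria.

Fix a finite set of types $(F_i,h_i)$ and a nonempty family $\mathcal W$ of congestion functions. We study
$$\rho^*=\inf_{\mathcal N}\ \sup_{p}\ \inf_{\lambda\ne0}\ \frac{R(\lambda,p)}{R^*(\lambda)},\tag{1}$$
where $\mathcal N$ ranges over all networks built from these types and functions. Many classes may share a type. The manager knows everything except $\lambda$.

### 3.2. Preliminary Analysis

**3.2.1. Equilibrium Delays as Shadow Prices.** Although the prices ignore demand, the equilibrium delays reflect it. We use a multiple of these delays as shadow prices in the benchmark's problem. Let
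$$\pi(z)=\max_{0\le w\le v}(w-z)\bar F(w)$$
be the monopoly profit per potential customer at unit cost $z\ge0$.

**Proposition 1.** *Let class $k$ pay $p_k$ on all its routes, and let $x_e$ be the equilibrium loads. Let $\rho,B,\alpha_k\ge0$ and $b_k=B/h_k$. Suppose that*
$$y\,[\alpha_kW_e(x_e)-W_e(y)]\le b_k\,x_eW_e(x_e)\quad\text{for all }k,\ e\text{ and }y\ge0.\tag{2}$$
*Suppose also that every class satisfies, with its own $F,\pi,p,\alpha$ and $b$,*
$$\rho\,[\pi(\alpha d)+b\,d\,\bar F(p+d)]\le p\,\bar F(p+d)\quad\text{for all }d\ge0.\tag{3}$$
*Then $R(\lambda,p)\ge\rho R^*(\lambda)$.*

All proofs are in the appendix. Condition (2) concerns one station at a time, and (3) concerns one class at a time. We examine them in turn.

**3.2.2. The Station Condition.** Define
$$\beta(\alpha)=\sup\left\{\frac{y\,[\alpha W(x)-W(y)]}{xW(x)}:\ W\in\mathcal W,\ 0<W(x)<\infty,\ W(y)<\infty\right\}.$$
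Condition (2) holds at all loads if $\beta(\alpha_k)\le b_k$ for every $k$.

**Lemma 1.**

1. *If all functions in $\mathcal W$ are convex, then $\beta(\alpha)\le\max\{\alpha,\alpha^2/4\}$.*
2. *For an $M/M/1$ station with $\mu W(x)=\omega>0$, the supremum over $y$ of the ratio above is*
$$\beta_\omega(\alpha)=\frac{\alpha^2(1+\omega)}{(1+\sqrt{1+\alpha\omega})^2}.$$
*This is quasi-convex in $\omega$, with limits $\alpha^2/4$ at zero and $\alpha$ at infinity. Hence $\beta(\alpha)=\max\{\alpha,\alpha^2/4\}$ for the $M/M/1$ family.*

**3.2.3. The Class Condition.** We give explicit bounds for two kinds of distributions. The first has $\bar F$ concave on $[0,v]$, which we call *concave demand*. The second satisfies the following assumption.

**Assumption 1.** *The density $F'$ is continuously differentiable on $[0,v]$, and both $F'(w)$ and $(v-w)F'(w)/\bar F(w)$ are nonincreasing on $[0,v)$.*

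This holds for $\bar F(w)=(1-w/v)^n$, $n=1,2,\dots$, which includes the uniform and triangular distributions. It also holds for exponential distributions truncated to $[0,v]$.

**Lemma 2.** *Let $\theta\in(0,1)$ and $\alpha=1/(1-\theta)$. The inequality*
$$\pi(z)\le K\,(v-z)\,\bar F(\theta v+(1-\theta)z),\qquad 0\le z\le v,\tag{4}$$
*holds with $K=\max\{1,\alpha/4\}$ under concave demand, and with $K=\max\{\pi(0)/(v\bar F(\theta v)),\,\alpha/4\}$ under Assumption 1. Whenever (4) holds, so does (3), with $p=\theta v$ and $\rho=\theta/\max\{K,b/\alpha\}$.*

## 4. Performance of Demand-Independent Pricing

### 4.1. General Types and Congestion Functions

For a distribution $F$ and $b\ge0$, let
$$g(F,b)=\sup\{\rho\ge0:\ \text{(3) holds for some }p\in[0,v]\text{ and }\alpha\ge0\text{ with }\beta(\alpha)\le b\},$$
and put
$$\bar\rho=\sup_{B\ge0}\ \min_i\ g(F_i,B/h_i).$$
Proposition 1 gives $\rho^*\ge\bar\rho$. We prove the reverse inequality in two steps.

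Call a network *parallel* if each class has exactly one route for each station, and that route visits only that station, with $a_{re}>0$. A vector of *type prices* charges $p_i\in[0,v_i]$ on every route of every class of type $i$.

**Proposition 2.** *If $\rho>\bar\rho$, then for every vector $p$ of type prices there are a parallel network and arrival rates with $R(\lambda,p)<\rho R^*(\lambda)$.*

This network depends on the prices, whereas in (1) the prices depend on the network and may vary by route. The next result closes the gap.

**Proposition 3.** *If $\rho>\bar\rho$, there is a single network in which, for every list $p$ of route prices, some arrival rates give $R(\lambda,p)<\rho R^*(\lambda)$.*

The network is so large that any price list must be nearly constant, type by type, on a rich collection of routes. The adversary directs demand there and reproduces the parallel network that is bad for those prices. We arrive at the main result.

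**Theorem 1.** *For every finite set of types and every nonempty family of congestion functions,*
$$\rho^*=\sup_{B\ge0}\ \min_i\ g(F_i,B/h_i).$$
*For each $\rho<\rho^*$, one vector of type prices earns at least $\rho R^*(\lambda)$ in every network and for all $\lambda$.*

The congestion functions thus matter only through $\beta$. The types interact only through the number $B$, and once $B$ is chosen each type is priced separately. By Lemma 1, $M/M/1$ networks are exactly as hard as networks with arbitrary convex congestion.

### 4.2. Concave Demand

For concave demand the problem in Theorem 1 has a closed-form solution.

**Theorem 2.** *Suppose all classes have concave demand, all congestion functions are convex, and $h\le h_k\le\kappa h$ for all $k$. Set*
$$b_k=(1+\sqrt\kappa)^2\,\frac{h}{h_k},\qquad \theta_k=1-\frac1{\min\{b_k,2\sqrt{b_k}\}},\qquad p_k=\theta_kv_k.$$
*Then in every network and for all $\lambda$,*
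$$R(\lambda,p)\ \ge\ \frac{1+2\sqrt\kappa}{(1+\sqrt\kappa)^2}\,R^*(\lambda).$$
*Conversely, for the $M/M/1$ family and any finite set of types with $\max_ih_i/\min_ih_i=\kappa$, the value $\rho^*$ is at most this constant, whether or not demand is concave.*

For $\kappa=1$ the price is $\frac34v_k$ and the guarantee is 75%. The guarantee is 65.7% for $\kappa=2$ and 55.6% for $\kappa=4$, and it decays like $2/\sqrt\kappa$. The number of stations, the lengths of routes and the spread of the $v_k$ play no role.

### 4.3. Networks of $M/M/1$ Queues with Delay-Sensitive Customers

In a single queue, performance improves with $h/(\mu v)$. We now show that this improvement carries over fully to networks.

Fix a distribution $F$ with highest valuation $1$, and fix $\nu>0$. A *$\nu$-network* has $M/M/1$ stations and a common delay sensitivity $h$. Class $k$ has valuations distributed as $v_kV$ with $V\sim F$, and
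$$\frac{h\,a_{re}}{\mu_ev_k}\ge\nu\quad\text{whenever }r\in\mathcal R_k\text{ and }a_{re}>0.\tag{5}$$
For routes that are ordinary paths, (5) says that $h/(\mu_ev_k)\ge\nu$ at each station visited. Define
$$Z(\theta)=\frac{\theta\bar F(\theta)}{\pi(0)},\qquad I(\theta,\nu)=\frac{\theta(1-\theta)}{(1-\theta+\nu)(\sqrt{1+\nu}-\sqrt\nu)^2}.$$
For a single queue with $h/(\mu v)=\nu$ and price $\theta v$, these are the limits of $R/R^*$ as $\lambda\to0$ and as $\lambda\to\infty$ (Haviv and Randhawa 2014, Lemma 2).

**Theorem 3.** *Let $F$ satisfy Assumption 1, and let $p_k=\theta v_k$ with $\theta\in(0,1)$. The infimum of $R(\lambda,p)/R^*(\lambda)$ over all $\nu$-networks and all $\lambda\ne0$ equals $\min\{Z(\theta),I(\theta,\nu)\}$.*

So the best single-queue price, applied in proportion to each $v_k$, is maximin optimal over all $\nu$-networks. For uniform valuations, Haviv and Randhawa found that the best fraction is $\theta=\frac14\big(3+2\nu-2\sqrt{\nu(1+\nu)}\big)$. At $\nu=1$ it is about 0.543, and it earns more than 99.2% of the optimal revenue in every such network.

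## 5. Discussion

### 5.1. The Role of Assumption 1

One might suspect that networks are never worse than a single queue. To test this, let
$$\rho_1(F)=\max_{0\le p\le v}\min\left\{\frac pv,\ \frac{p\bar F(p)}{\pi(0)}\right\}.$$
This is the maximin value for one queue with delay-insensitive customers. Indeed, there $R=p\min\{\mu,\lambda\bar F(p)\}$ and $R^*\le\min\{v\mu,\lambda\pi(0)\}$, and the latter bound is tight as $\lambda\to0$ and as $\lambda\to\infty$.

**Theorem 4.** *Suppose all types have the same delay sensitivity. If the congestion functions are convex, charging each type half of a price that attains $\rho_1(F_i)$ guarantees $\frac14\min_i\rho_1(F_i)$ in every network. For the $M/M/1$ family,*
$$\tfrac14\min_i\rho_1(F_i)\le\rho^*\le\min_i\rho_1(F_i).$$
*The constant $\frac14$ cannot be increased, even for one type with a smooth, decreasing density and an increasing hazard rate.*

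The distributions in the last statement satisfy the regularity conditions of Haviv and Randhawa. Those conditions therefore cannot replace Assumption 1 in Theorem 3. In the examples, a very thin tail of high valuations lets one overloaded class create delays that shut out the ordinary customers of another.

### 5.2. Routes with Fixed Costs

Suppose route $r\in\mathcal R_k$ also imposes a cost $t_r\in[0,v_k)$ on its users, such as the cost of free-flow travel time. We then charge a fraction of the highest *net* valuation.

**Proposition 4.** *Let $p_r=\theta_k(v_k-t_r)$ with $\theta_k\in(0,1)$, and let $\alpha_k=1/(1-\theta_k)$ and $b_k=B/h_k$. If (2) holds at the equilibrium loads and class $k$ satisfies (4) with constant $K_k$, then*
$$R(\lambda,p)\ge\min_k\frac{\theta_k}{\max\{K_k,b_k/\alpha_k\}}\;R^*(\lambda).$$
*In particular, these prices retain the guarantees of Theorems 2 and 3.*

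**Example 1.** Consider roads with the standard travel time, a constant plus a multiple of $x^4$. Let valuations be uniform and the delay sensitivity common. The constants enter $t_r$, and $\beta(\alpha)=4(\alpha/5)^{5/4}$. Lemma 2 gives $K=\alpha/4$. With $\theta=0.64$, Proposition 4 guarantees more than 92% of the optimal revenue for every network and demand matrix.

### 5.3. Social Optimization

Let $S(\lambda,p)$ be the total valuation of joining customers per unit time, less their waiting and fixed costs. Let $S^*(\lambda)$ be its supremum over all choices of who joins and which routes they take.

**Theorem 5.** *Suppose demand is concave, the delay sensitivity is common, and $p_r=\theta(v_k-t_r)$.*

1. *If the congestion functions are convex and $\theta=(\sqrt5-1)/2$, then $S\ge\theta S^*$ and $R\ge\theta R^*$ in every network and for all $\lambda$.*
2. *If the stations are $M/M/1$ and (5) holds, then $S\ge\min\{1-\theta^2,I(\theta,\nu)\}\,S^*$ for every $\theta\in(0,1)$ and all $\lambda$.*

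For one queue with uniform valuations, the limits of $S/S^*$ at the two extreme arrival rates are $1-\theta^2$ and $I(\theta,\nu)$ (Haviv and Randhawa 2014, §5.2). Part 2 is therefore tight. Letting $\nu\to0$ shows that the welfare constant in part 1 is optimal.

## 6. Conclusion

The worst-case value of arrival rate information in congested networks can be computed without reference to any network. For several standard demand curves it is the same as in one queue. For concave demand and $M/M/1$ stations, it depends only on how much the classes differ in delay sensitivity.

The analysis assumes steady state, bounded valuations and customers who know the expected waits. It also relies on charging by class, and so does not cover anonymous tolls on individual stations. The network in Proposition 3 is very large, and a particular network may allow a better guarantee. Finding the best price list for a given network remains open.

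## Appendix: Proofs

### A.1. Two Basic Facts

Classes with $\lambda_k=0$ are omitted throughout.

**The potential.** Let $U_k(q)=\int_0^q\bar F_k^{-1}$ for $q\in[0,1]$. This function is $v_k$-Lipschitz, and it is strictly concave because $F_k$ is continuous. Its supergradients at $q$ are the numbers $w$ with $\bar F_k(w)=q$. Following Beckmann et al. (1956), define
$$P(f)=\sum_k\frac1{h_k}\Big[\lambda_kU_k\Big(\frac{\gamma_k(f)}{\lambda_k}\Big)-\sum_{r\in\mathcal R_k}p_rf_r\Big]-\sum_e\int_0^{x_e(f)}W_e$$
on the compact set $\{f\ge0:\gamma_k(f)\le\lambda_k\text{ for all }k\}$.

The function $P$ is concave and upper semicontinuous, so it has a maximizer. A maximizer has finite waits, since otherwise a small reduction of flow would increase $P$. The first-order conditions are the equilibrium conditions. Hence the equilibria are exactly the maximizers of $P$, and by strict concavity they share the same joining rates. Fixed costs are handled by adding $t_r$ to $p_r$.

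**The benchmark.** For a feasible flow $y$, let $w_k=\bar F_k^{-1}(\gamma_k(y)/\lambda_k)$ and
$$\Omega(y)=\sum_k\sum_{r\in\mathcal R_k}y_r\,[w_k-h_k\tau_r(y)].$$
Then $R^*(\lambda)=\sup_y\Omega(y)$. In one direction, an equilibrium $y$ earns at most $\Omega(y)$, because $u_k\le w_k$ for each class that joins.

In the other direction, take any feasible $y$ and delete the flow on routes whose bracket is negative. The remaining brackets can only increase. Charge each used route its new bracket, and each unused route $v_k$. The remaining flow is then an equilibrium with revenue at least $\Omega(y)$. With fixed costs, subtract $t_r$ inside the bracket.

### A.2. Proof of Proposition 1

Let $f$ be the equilibrium and $y$ any feasible flow. Let $y_{ek}$ be the load that class $k$ places on $e$ under $y$, and let $y_e=\sum_ky_{ek}$. For $y_e>0$, apply (2) at $y_e$, multiply by $h_ky_{ek}/y_e$, and sum over $k$ and $e$. This gives
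$$\sum_k\sum_{r\in\mathcal R_k}y_rh_k[\alpha_k\tau_r(f)-\tau_r(y)]\le B\sum_ex_eW_e(x_e)=B\sum_rf_r\tau_r(f).\tag{6}$$

Put $d_k=h_k\min_{r\in\mathcal R_k}\tau_r(f)$ and $z_k=\alpha_kd_k$. By the definitions of $\pi_k$ and $z_k$,
$$w_k\gamma_k(y)\le\lambda_k\pi_k(z_k)+z_k\gamma_k(y)\le\lambda_k\pi_k(z_k)+\sum_{r\in\mathcal R_k}y_r\alpha_kh_k\tau_r(f).$$
Combining this with (6) and taking the supremum over $y$ yields
$$R^*(\lambda)\le\sum_k\lambda_k\pi_k(z_k)+B\sum_rf_r\tau_r(f).\tag{7}$$
In equilibrium, the right side equals $\sum_k\lambda_k[\pi_k(\alpha_kd_k)+b_kd_k\bar F_k(p_k+d_k)]$. By (3), $\rho$ times this is at most $\sum_k\lambda_kp_k\bar F_k(p_k+d_k)=R(\lambda,p)$. ∎

### A.3. Proofs of Lemmas 1 and 2

**Lemma 1.** If $y\le x$, the ratio is at most $\alpha$. If $y=sx$ with $s\ge1$, convexity gives $W(y)\ge sW(x)$, so the ratio is at most $s(\alpha-s)\le\alpha^2/4$.

For an $M/M/1$ station, $xW(x)=\omega^2/(1+\omega)$. With $s=y/\mu$, the numerator is $s\,(\alpha\omega-s/(1-s))$, whose maximum is $(\sqrt{1+\alpha\omega}-1)^2$. This gives the formula. With $t=1/(1+\omega)$ it becomes
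$$\beta_\omega(\alpha)=\frac{\alpha^2}{\big(\sqrt t+\sqrt{t+\alpha(1-t)}\big)^2}.$$
The sum of square roots is concave in $t$, which gives quasi-convexity. The limits follow by letting $t\to1$ and $t\to0$. ∎

**Lemma 2.** Inequality (4) is trivial at $z=v$. Otherwise let $s=v-z$ and $G(s)=\bar F(v-s)$, so that $G(0)=0$. Then (4) says that
$$(1-t)\,\frac{G(ts)}{G(s/\alpha)}\le K\quad\text{for all }t\in[0,1].\tag{8}$$
If $G$ is concave, the quotient is at most $\max\{1,\alpha t\}$. Hence (8) holds with $K=\max\{1,\alpha/4\}$.

Under Assumption 1, $G$ is convex and its elasticity $sG'(s)/G(s)$ is nondecreasing. For $t\le1/\alpha$, convexity bounds the quotient by $\alpha t$, so the left side of (8) is at most $\alpha/4$. For $t\ge1/\alpha$, the elasticity condition makes the quotient nondecreasing in $s$. The left side is then at most
$$\frac{(1-t)G(tv)}{G(v/\alpha)}\le\frac{\pi(0)}{v\bar F(\theta v)}.$$

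For the last claim, put $z=\alpha d$, so that $p+d=\theta v+(1-\theta)z$. If $z\ge v$, both sides of (3) vanish. Otherwise the bracket in (3) is at most
$$[K(v-z)+(b/\alpha)z]\,\bar F(p+d)\le\max\{K,b/\alpha\}\,v\,\bar F(p+d).\qquad∎$$

### A.4. Proof of Proposition 2

If $p_i=v_i$ for some $i$, one class of type $i$ at one station gives $R=0<R^*$. So assume $p_i<v_i$ for all $i$.

Let $\mathcal I$ be the set of types and $\mathbf e_i$ the unit vectors of $\mathbb R^{\mathcal I}$. In $\mathbb R\times\mathbb R^{\mathcal I}\times\mathbb R$, let $Q$ be the cone of finite nonnegative combinations of the following vectors, for $i\in\mathcal I$.

- *Class vectors* $(\tau\gamma,\ \tau q\,\mathbf e_i,\ wq-p_i\gamma/\rho)$, where $\tau>0$, $w\in[0,v_i]$, $\gamma=\bar F_i(p_i+h_i\tau)$ and $q=\bar F_i(w)$.
- *Station vectors* $-(xW(x),\ yW(x)\,\mathbf e_i,\ h_iyW(y))$, where $W\in\mathcal W$, $0<W(x)<\infty$ and $W(y)<\infty$.
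- *Slack vectors* $(0,\mathbf e_i,0)$.

**Step 1: $Q$ contains $(0,0,1)$.** Suppose it does not. Separating this point from the convex cone $Q$ gives a nonzero vector $(B,-A,T)$, with $T\ge0$, whose inner product with every element of $Q$ is nonpositive. The slack vectors give $A_i\ge0$.

Suppose $T=0$. Station vectors with $y=x$ give $B\ge A_i$ for all $i$. A class vector with $w=v_i$ and small $\tau$ gives $B\le0$. Then $B=0$ and $A=0$, which is impossible.

We may therefore take $T=1$. Put $\alpha_i=A_i/h_i$. The station vectors give $B\ge0$ and $\beta(\alpha_i)\le B/h_i$. With $d=h_i\tau$, the class vectors give
$$(w-\alpha_id)\bar F_i(w)+\frac B{h_i}\,d\,\bar F_i(p_i+d)\le\frac{p_i}\rho\,\bar F_i(p_i+d).$$
Maximizing over $w$ gives (3) for $d>0$, and continuity gives it for $d=0$. Thus $g(F_i,B/h_i)\ge\rho$ for every $i$, contradicting $\rho>\bar\rho$.

**Step 2: Integer multiplicities.** Write $(0,0,1)$ using class vectors $j$ with weights $\lambda_j>0$, station vectors $\ell$ with weights $n_\ell>0$, and slack vectors. Let $i(j)$ and $i(\ell)$ be the associated types. Then
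$$\sum_j\lambda_j\tau_j\gamma_j=\sum_\ell n_\ell x_\ell W_\ell(x_\ell),\tag{9}$$
$$\sum_{j:\,i(j)=i}\lambda_j\tau_jq_j\le\sum_{\ell:\,i(\ell)=i}n_\ell y_\ell W_\ell(x_\ell)\quad\text{for all }i,\tag{10}$$
$$\sum_j\lambda_jw_jq_j-\sum_\ell n_\ell h_{i(\ell)}y_\ell W_\ell(y_\ell)>\frac1\rho\sum_j\lambda_jp_{i(j)}\gamma_j.\tag{11}$$
By (11) some $q_j$ is positive. By (10) a station vector is therefore present, so both sides of (9) are positive.

Multiply all $q_j$ by a factor slightly below one. This preserves (11) and $w_j\le\bar F_{i(j)}^{-1}(q_j)$, and it makes (10) strict whenever its left side is nonzero. Next, move the $n_\ell$ to nearby positive rationals, and rescale all $\lambda_j$ by a common factor near one to restore (9). Clear denominators and list each station vector with its multiplicity. We may now assume (9)–(11) with all $n_\ell=1$.

**Step 3: The network.** Take a station $W_\ell$ for each $\ell$, and a class of type $i(j)$ and rate $\lambda_j$ for each $j$. The route of class $j$ through station $\ell$ makes $a_{j\ell}=\tau_j/W_\ell(x_\ell)$ expected visits.

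Let class $j$ split the flow $\lambda_j\gamma_j$ among all stations in proportion to $x_\ell W_\ell(x_\ell)$. By (9), station $\ell$ has load $x_\ell$. Every route of class $j$ then has wait $\tau_j$, so this flow is an equilibrium. Its revenue is $\sum_j\lambda_jp_{i(j)}\gamma_j$, and by A.1 every equilibrium has this revenue.

For comparison, let class $j$ split the flow $\lambda_jq_j$ among the stations with $i(\ell)=i(j)$, in proportion to $y_\ell W_\ell(x_\ell)$. By (10), station $\ell$ has load at most $y_\ell$, all of it of type $i(\ell)$. The value $\Omega$ of this flow is thus at least the left side of (11). Hence $R<\rho R^*$. ∎

### A.5. Proofs of Proposition 3 and Theorem 1

We use the theorem of Ramsey (1930): for all positive integers $n',c',m'$ there is an $N$ such that, whenever the $n'$-subsets of $\{1,\dots,N\}$ are colored with $c'$ colors, some $m'$-set has all its $n'$-subsets of one color.

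**Step 1: Finitely many stable instances.** For each vector $p$ of type prices, take the parallel instance from Proposition 2. It has classes $j$ with rates $\lambda_j$, stations $\ell$, and visit numbers $a_{j\ell}$. Write $p_j$ and $h_j$ for the price and delay sensitivity of class $j$. Let $P$ be its potential and $f^0$ an equilibrium. Fix a feasible flow $y$ with $\sum_jp_j\gamma_j(f^0)<\rho\,\Omega(y)$.

There is an $\eta>0$ such that
$$P(f)\ge P(f^0)-\eta\quad\Longrightarrow\quad\sum_jp_j\gamma_j(f)\le\rho\,\Omega(y)-\eta.\tag{12}$$
Otherwise, compactness and upper semicontinuity would give a maximizer of $P$ with revenue at least $\rho\,\Omega(y)$, although all maximizers have the joining rates of $f^0$. Choose $\delta>0$ with $\delta\sum_j\lambda_j(1+1/h_j)\le\eta/4$.

The open sup-norm balls with centers $p$ and radii $\delta=\delta(p)$ cover the compact box $\prod_i[0,v_i]$. We can therefore partition the box into finitely many *cells*, say $C$, each inside one ball. Assign to each cell the instance of its ball's center.

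Let $m$ bound the numbers of stations and of classes in these $C$ instances. List the pairs $(W_\ell,a_{j\ell})$ that occur in them as $(W^1,a^1),\dots,(W^n,a^n)$, adding a pair if necessary so that $n\ge2$. Put $J=mC$. All these objects are now fixed.

**Step 2: The network.** Let $M$ be a large integer, and let $N$ be large in terms of $M$. There is a station $(t,W)$, with congestion function $W$, for each $t\in\{1,\dots,N\}$ and each $W\in\{W^1,\dots,W^n\}$.

For each $nJ$-subset $T$ of $\{1,\dots,N\}$ and each type $i$, there is a class $(T,i)$ of type $i$ with $J$ routes. To define them, list $T$ in increasing order and cut it into $J$ consecutive blocks of size $n$. If block $r$ is $t_1<\dots<t_n$, then route $r$ makes $a^s$ visits to station $(t_s,W^s)$ for $s=1,\dots,n$.

**Step 3: Nearly constant prices.** Consider any price list. Lowering a price from above $v_i$ to $v_i$ does not change the equilibria, so assume that the prices of type $i$ lie in $[0,v_i]$.

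For each $T$ and $r$, the prices of route $r$ of the classes $(T,i)$, as $i$ varies, form a point of the box. Color $T$ by the list of the $J$ cells containing these points. There are at most $C^J$ colors. If $N$ is large enough, Ramsey's theorem gives a set $H$ of size $nJmM^2$ whose $nJ$-subsets all have one color.

Some cell occurs at least $m$ times in that color. Take its instance, with data $p,\eta,\delta,P,f^0,y$. For each station $\ell$ of the instance, choose a distinct index $r(\ell)$ at which the cell occurs, and call these indices *active*. For every $T\subset H$, each active route of $(T,i)$ is priced within $\delta$ of $p_i$.

**Step 4: The arrival rates.** We make $M$ copies of the instance and split each class of each copy into $M$ parts. For copy $c$, class $j$ and part $o$, choose an $nJ$-set $T(c,j,o)\subset H$ as follows.

- In active block $r(\ell)$, the element at the position $s$ with $(W^s,a^s)=(W_\ell,a_{j\ell})$ is a number $t(c,\ell)$ that depends only on $c$ and $\ell$.
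- In each inactive block $r$, the first element is a number $t(r)$ that depends only on $r$.
- The numbers $t(c,\ell)$ and $t(r)$ are all distinct, and every other element belongs to just one of the sets.

Such sets exist. First choose real numbers, placing block $r$ in the interval $(r,r+1)$. Choose the shared numbers, and then choose fresh numbers on either side of them to put them in the required positions. At most $nJmM^2$ numbers are used, so they can be mapped into $H$ in increasing order. The sets are distinct because $n\ge2$.

Give class $(T(c,j,o),i(j))$ the rate $\lambda_j/M$, and give all other classes rate zero. Call $(t(c,\ell),W_\ell)$ a *main* station, and call a station arising from an unshared element *private*.

Two estimates hold as $M\to\infty$, uniformly over price lists.

(a) *Private stations have waits $o(1)$ under every feasible flow.* Each is used by only one class with positive rate, so its load is $O(1/M)$.

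(b) *The total equilibrium flow on inactive routes is $O(1)$.* For the classes with positive rate, all routes with inactive index $r$ make $a^1$ visits to the station $(t(r),W^1)$. If any of them is used, its load $x$ satisfies $a^1W^1(x)\min_ih_i\le\max_iv_i$. This bounds $x$ because $W^1(x)\to\infty$.

**Step 5: Comparison with the instance.** Let $P_M$ be the potential of the large network, and let $f$ be any equilibrium. Define a flow $\bar f$ of the instance by letting $\bar f_{j\ell}$ be $1/M$ times the total flow on route $r(\ell)$ of the classes $(c,j,o)$, summed over $c$ and $o$.

We first bound $P_M(f)$ from above. Deleting the inactive flows lowers the potential by at most $O(1)$, by (b) and the Lipschitz property of the $U_k$. Dropping the terms of private stations can only raise it. Replacing the active prices by $p$ changes it by at most $M\delta\sum_j\lambda_j/h_j\le M\eta/4$. Jensen's inequality, applied to the concave class terms and to the convex integrals at the main stations, then gives
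$$P_M(f)\le MP(\bar f)+M\eta/4+O(1).$$

Next, *lift* $f^0$ by letting each class $(c,j,o)$ send $f^0_{j\ell}/M$ on route $r(\ell)$. Every main station then has the same load as in the instance. Since $f$ maximizes $P_M$, estimate (a) gives
$$P_M(f)\ge MP(f^0)-M\eta/4-o(M).$$

For large $M$ the two bounds imply $P(\bar f)\ge P(f^0)-\eta$. By (12) and (b), the revenue of $f$ satisfies
$$R\le M\sum_jp_j\gamma_j(\bar f)+M\eta/4+O(1)\le M\big[\rho\,\Omega(y)-3\eta/4\big]+O(1).$$
Lifting $y$ in the same way and using (a) gives $R^*\ge M\Omega(y)-o(M)$. Hence $R<\rho R^*$ for large $M$.

The error terms depend only on the objects fixed in Step 1. We can thus choose $M$, and then $N$, independently of the price list. This proves Proposition 3.

**Theorem 1.** Proposition 3 gives $\rho^*\le\bar\rho$. If $0\le\rho<\bar\rho$, there are $B$ and pairs $(p_i,\alpha_i)$ that satisfy $\beta(\alpha_i)\le B/h_i$ and (3) with $b=B/h_i$. By Proposition 1, these type prices guarantee $\rho$ in every network. ∎

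### A.6. Proofs of Theorems 2, 3 and 4

We first record that if (3) holds with $\rho>0$, then $p<v$ and
$$\rho\,\pi(0)\le p\bar F(p),\qquad\alpha(v-p)\ge v,\qquad\rho\,b\,(v-p)\le p.\tag{13}$$
The first inequality is the case $d=0$, and it forces $p<v$. The second is the case $d=v-p$, because $\pi(z)>0$ for $z<v$. For the third, drop the term $\pi(\alpha d)$, divide by $\bar F(p+d)$, and let $d\uparrow v-p$.

**Theorem 2.** For $b>1$, let
$$\psi(b)=\min\Big\{1-\frac1b,\ \frac{2\sqrt b-1}b\Big\}.$$
The first term increases in $b$ and the second decreases. Let $b^+=(1+\sqrt\kappa)^2$ and $b^-=b^+/\kappa>1$. The first term at $b^-$ and the second at $b^+$ both equal $\rho_\kappa=(1+2\sqrt\kappa)/(1+\sqrt\kappa)^2$. Hence $\psi\ge\rho_\kappa$ on $[b^-,b^+]$, an interval containing every $b_k$.

With $\alpha_k=\min\{b_k,2\sqrt{b_k}\}$ we have $\max\{\alpha_k,\alpha_k^2/4\}=b_k$, so Lemma 1 gives (2). Lemma 2 applies with $K=b_k/\alpha_k$ and gives (3) with
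$$\rho=\theta_k\alpha_k/b_k=(\alpha_k-1)/b_k=\psi(b_k)\ge\rho_\kappa.$$
Proposition 1 proves the guarantee.

For the converse, suppose (3) holds with $\rho>0$ and $\beta(\alpha)\le b$. By (13) and Lemma 1, $1<\alpha\le\min\{b,2\sqrt b\}$ and
$$\rho\le\frac{p}{b(v-p)}\le\frac{\alpha-1}b\le\psi(b).$$
So $g(F,b)\le\psi(b)$ for $b>1$, and $g(F,b)=0$ for $b\le1$. Every $B$ satisfies $B/\min_ih_i\ge b^+$ or $B/\max_ih_i\le b^-$. In either case some type has $g\le\rho_\kappa$, and Theorem 1 applies. ∎

**Theorem 3.** The single queue shows that the infimum is at most $\min\{Z,I\}$.

For the lower bound, let $\alpha=1/(1-\theta)$. A station with positive load lies on a used route $r$ of some class $k$, so $ha_{re}W_e(x_e)\le(1-\theta)v_k$. By (5), $\mu_eW_e(x_e)\le\bar\omega$, where $\bar\omega=(1-\theta)/\nu$. Quasi-convexity in Lemma 1 now gives (2) with
$$b=\max\{\alpha^2/4,\ \beta_{\bar\omega}(\alpha)\}.\tag{14}$$
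Since $\alpha\bar\omega=1/\nu$, we have $\beta_{\bar\omega}(\alpha)=\alpha^2(1-\theta+\nu)(\sqrt{1+\nu}-\sqrt\nu)^2$. Therefore $\theta\alpha/\beta_{\bar\omega}(\alpha)=I(\theta,\nu)$. Lemma 2 and Proposition 1 yield
$$R/R^*\ge\min\{Z(\theta),\ I(\theta,\nu),\ 4\theta(1-\theta)\}.$$

It remains to show that the third term is redundant. If $\theta\ge\frac12$, convexity gives $\bar F(\theta)\le2(1-\theta)\bar F(\frac12)$. As $\pi(0)\ge\frac12\bar F(\frac12)$, we get $Z(\theta)\le4\theta(1-\theta)$. If $\theta\le\frac12$, then
$$(\sqrt{1+\nu}-\sqrt\nu)^{-2}=(\sqrt{1+\nu}+\sqrt\nu)^2\le2+4\nu\le4(1-\theta+\nu),$$
so $I(\theta,\nu)\le4\theta(1-\theta)$. ∎

**Theorem 4.** *Lower bound.* Fix a type, let $\bar p$ attain $\rho_1(F)$, and put $L=\bar p/\rho_1(F)$. Then $v\le L$ and $\pi(0)\le L\bar F(\bar p)$. Take $p=\bar p/2$ and $\alpha=b=2$, which Lemma 1 permits.

If $d\le\bar p/2$, then $\pi(2d)\le\pi(0)\le L\bar F(p+d)$ and $2d\le L$. The bracket in (3) is then at most $2L\bar F(p+d)$.

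If $d\ge\bar p/2$, then $\pi(2d)\le(v-2d)^+\bar F(2d)\le(v-2d)^+\bar F(p+d)$. The bracket is at most $\max\{v,2d\}\bar F(p+d)$. This is again at most $2L\bar F(p+d)$, because $\bar F(p+d)=0$ for $d\ge v$.

So (3) holds with $\rho=p/(2L)=\rho_1(F)/4$, and Proposition 1 applies.

*Upper bound.* For the $M/M/1$ family, $b\ge\beta(\alpha)\ge\alpha$. Then (13) gives $\rho\le p/v$ and $\rho\le p\bar F(p)/\pi(0)$. Thus $g(F,b)\le\rho_1(F)$ for all $b$, and Theorem 1 applies.

*Tightness.* Fix $m\in(0,1)$. Let $F_\varepsilon$ have density proportional to $1/(1+e^{(w-m)/\varepsilon})$ on $[0,1]$. This density is smooth, decreasing and log-concave, so the hazard rate is increasing. As $\varepsilon\to0$, $F_\varepsilon$ converges uniformly to the uniform distribution $F_0$ on $[0,m]$, and $\pi_\varepsilon\to\pi_0$ uniformly. The price $m-m^2/4$ shows that
$$\liminf_{\varepsilon\to0}\rho_1(F_\varepsilon)\ge m-m^2/4.$$

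Take any sequence $\varepsilon\to0$ and solutions $(\rho_\varepsilon,p_\varepsilon,\alpha_\varepsilon,b_\varepsilon)$ of (3) for $F_\varepsilon$, with $b_\varepsilon\ge\beta(\alpha_\varepsilon)$ and $\rho_\varepsilon\to\rho>0$. Along a subsequence $p_\varepsilon\to p$, and the first inequality in (13) gives $p<m$. The third gives $\rho_\varepsilon\alpha_\varepsilon(1-p_\varepsilon)\le p_\varepsilon$, so we may also assume $\alpha_\varepsilon\to\alpha<\infty$.

Passing to the limit in (3) at $d=m-p$ gives $\pi_0(\alpha(m-p))=0$, that is, $\alpha(m-p)\ge m$. Hence
$$\rho\le\frac p{\alpha(1-p)}\le\frac{p(m-p)}{m(1-m)}\le\frac m{4(1-m)}.$$
By Theorem 1,
$$\limsup_{\varepsilon\to0}\frac{\rho^*}{\rho_1(F_\varepsilon)}\le\frac1{4(1-m)(1-m/4)},$$
which tends to $\frac14$ as $m\to0$. ∎

### A.7. Proofs of Proposition 4 and Theorem 5

**Proposition 4.** Let $f$ be the equilibrium, write $\tau_r=\tau_r(f)$, and put
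$$z_k=\min_{r\in\mathcal R_k}\{t_r+\alpha_kh_k\tau_r\}.$$
The full price of route $r$ is $\theta_kv_k+(1-\theta_k)(t_r+\alpha_kh_k\tau_r)$. So used routes attain $z_k$, and $u_k=\theta_kv_k+(1-\theta_k)z_k$. On a used route,
$$p_r=\theta_k(v_k-z_k)+\theta_k\alpha_kh_k\tau_r.\tag{15}$$

The derivation of (7) remains valid with these $z_k$, because $\Omega$ now subtracts $\sum_rt_ry_r$. By (4), $\lambda_k\pi_k(z_k)\le K_k(v_k-z_k)\gamma_k(f)$, where both sides vanish if $z_k\ge v_k$. Therefore
$$R^*\le\sum_k\sum_{r\in\mathcal R_k}f_r\,[K_k(v_k-z_k)+b_kh_k\tau_r]\le\sum_k\frac{\max\{K_k,b_k/\alpha_k\}}{\theta_k}\sum_{r\in\mathcal R_k}p_rf_r.$$
The verifications of (2) in Theorems 2 and 3 are unchanged, since used routes still satisfy $h_k\tau_r\le(1-\theta_k)v_k$. ∎

**Theorem 5.** Keep this notation, and suppose (2) holds with a common $b$. Let $\sigma_k(z)=\mathbb E(V_k-z)^+$ with $V_k\sim F_k$. Any set of class $k$ customers joining at rate $\gamma$ has total valuation at most $\lambda_k\sigma_k(z_k)+z_k\gamma$. As in the derivation of (7), inequality (6) gives
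$$S^*\le\sum_k\lambda_k\sigma_k(z_k)+bh\sum_rf_r\tau_r.$$
Equilibrium welfare is consumer surplus plus revenue. By (15),
$$S=\sum_k\lambda_k\big[\sigma_k(u_k)+\theta(v_k-z_k)\bar F_k(u_k)\big]+\theta\alpha h\sum_rf_r\tau_r.$$

We claim that each bracket is at least $(1-\theta^2)\sigma_k(z_k)$. Drop the index $k$. The claim is trivial if $z\ge v$. Otherwise let $s=v-z$, so that $v-u=(1-\theta)s$, and let $c=\bar F(u)/(v-u)$. By concavity, $\bar F(w)\le c(v-w)$ on $[z,u]$ and $\bar F(w)\ge c(v-w)$ on $[u,v]$. Hence
$$(1-\theta^2)\int_z^u\bar F\ \le\ \frac{cs^2}2(1-\theta^2)\,\theta(2-\theta)=\frac{cs^2}2\big[\theta^2(1-\theta)^2+2\theta(1-\theta)\big]\ \le\ \theta^2\sigma(u)+\theta s\bar F(u).$$
Adding $(1-\theta^2)\sigma(u)$ to both ends proves the claim. It follows that
$$S\ge\min\{1-\theta^2,\ \theta\alpha/b\}\,S^*.$$

In part 1, $\alpha<4$, so Lemma 1 allows $b=\alpha$. Both terms of the minimum then equal $\theta$. The revenue bound follows from Proposition 4 with $K_k=1$.

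In part 2, take $b$ from (14). The bound becomes $\min\{1-\theta^2,\ I(\theta,\nu),\ 4\theta(1-\theta)\}$. The last term is at least $1-\theta^2$ for $\theta\ge\frac12$, and at least $I(\theta,\nu)$ for $\theta\le\frac12$. ∎

## References

Beckmann M, McGuire CB, Winsten CB (1956) *Studies in the Economics of Transportation* (Yale University Press, New Haven, CT).

Bergquist J, Elmachtoub AN (2023) Static pricing guarantees for queueing systems. arXiv:2305.09168.

Besbes O, Elmachtoub AN, Sun Y (2022) Static pricing: Universal guarantees for reusable resources. *Oper. Res.* 70(2):1143–1152.

Chau CK, Sim KM (2003) The price of anarchy for non-atomic congestion games with symmetric cost maps and elastic demands. *Oper. Res. Lett.* 31(5):327–334.

Christodoulou G, Sgouritsa A (2019) Designing networks with good equilibria under uncertainty. *SIAM J. Comput.* 48(4):1364–1396.

Cohen MC, Perakis G, Pindyck RS (2021) A simple rule for pricing with limited knowledge of demand. *Management Sci.* 67(3):1608–1621.

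Colini-Baldeschi R, Klimm M, Scarsini M (2018) Demand-independent optimal tolls. *Proc. 45th ICALP*. arXiv:1708.02737.

Correa JR, Schulz AS, Stier-Moses NE (2004) Selfish routing in capacitated networks. *Math. Oper. Res.* 29(4):961–976.

Elmachtoub AN, Shi J (2026) Tight guarantees for static policies in vehicle sharing networks. arXiv:2610.13089.

Harks T (2011) Stackelberg strategies and collusion in network games with splittable flow. *Theory Comput. Systems* 48(4):781–802.

Haviv M, Randhawa RS (2014) Pricing in queues without demand information. *Manufacturing Service Oper. Management* 16(3):401–411.

Jalota D, Di X, Elmachtoub AN (2026) Simple vs. optimal congestion pricing. arXiv:2602.21495.

Kelly FP (1979) *Reversibility and Stochastic Networks* (Wiley, Chichester, UK).

Ramsey FP (1930) On a problem of formal logic. *Proc. London Math. Soc.* (2) 30:264–286.

Roughgarden T (2003) The price of anarchy is independent of the network topology. *J. Comput. System Sci.* 67(2):341–364.

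Roughgarden T (2015) Intrinsic robustness of the price of anarchy. *J. ACM* 62(5):Article 32.

Yang H, Xu W, Heydecker B (2010) Bounding the efficiency of road pricing. *Transportation Res. Part E* 46(1):90–108.
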